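\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{tdef}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\ind}[1]{I_{\{#1\}}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ngl}{\mathrm{negl}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\Large\bf Global Stability and Stationary Insensitivity of Loss Systems\\
Under Power-of-$d$ Routing at Large Loads}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $N$ Erlang loss servers of capacity $C$ under power-of-$d$ routing. Vasantam, Mukhopadhyay and Mazumdar showed that, for service times with finite mean and bounded continuous hazard rate, the mean-field equations have a unique fixed point, and that its occupancy distribution is insensitive. They conjectured that the fixed point is globally stable. We prove this for all sufficiently large offered loads per server, provided in addition that the service density $g$ is eventually positive and satisfies $\int(1+x)|dg(x)|<\infty$. All phase-type and lognormal distributions qualify. The load threshold depends on $d$ and on the service distribution, but not on $C$. Above it, the servers of the stationary system become independent as $N\to\infty$, and the blocking probability has an insensitive limit. The same conclusions hold at every load if the bounded continuous hazard rate is nonincreasing, or has total variation smaller than its initial value. The remaining cases of the conjecture are not settled here.
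\end{abstract}

\noindent{\bf Keywords:} Erlang loss models, power-of-$d$, mean field, global stability, insensitivity, coupling.

\noindent{\bf AMS Classification:} Primary 60K35; Secondary 60K25, 60K05.

\section{Introduction}

We consider $N$ parallel servers, each of which can hold $C$ jobs and has no waiting room. Jobs arrive in a Poisson stream of rate $N\lambda$ and have independent service times of mean one. A dispatcher inspects $d$ random servers and offers each job to the least occupied of them. The job is lost if that server is full. This is a standard model for the placement of virtual machines in a cloud, where the main performance measure is the stationary blocking probability.

A mean-field analysis of this probability has four steps. The first is the limit $N\to\infty$ on bounded time intervals, which gives the mean-field equations (MFE). The second is the convergence of all solutions of the MFE to one fixed point. The third is the ergodicity of the finite system. The fourth is the convergence of the stationary distributions to the fixed point.

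For general service times, Vasantam, Mukhopadhyay and Mazumdar \cite{VMM} carried out the first step. Their main theorem says that the fixed point is unique and has the same occupancy distribution as in the exponential case. They left the second step as a conjecture, supported by computations with mixed-Erlang distributions. Without the second and fourth steps, the fixed point need not describe the equilibrium of a large system. In this paper we supply both steps at large loads, simultaneously for all capacities, under a mild regularity condition on the service density.

\subsection{Related Literature}

Power-of-$d$ routing for queues goes back to \cite{VDK,Mit}. Loss servers with exponential service times were studied in \cite{Turner,Xie,MMG}, and \cite{MMG} completes all four steps in that case. The work closest to ours is \cite{VMM}.

With fixed $d$ and non-exponential service times, the equilibrium results that we know of rest on light traffic or on monotonicity, and concern single-server queues. Bramson, Lu and Prabhakar \cite{BLP} proved asymptotic independence for small arrival rates, and for FCFS queues with decreasing hazard rate. Van Houdt \cite{VH} proved global attraction for FCFS models with a class of Coxian distributions that contains the hyperexponential ones. Kielanski and Van Houdt \cite{KVH} treated processor sharing with hyperexponential distributions of order two. For general FCFS service, invariant states are studied in \cite{AR}. The preprint \cite{FJL} announces stationary insensitivity for single-server queues with symmetric disciplines; we do not use it. The insensitivity results of \cite{LGY} concern zero-waiting policies, for which $d$ grows with $N$. We know of no earlier proof of global stability for the present model that covers Erlang or lognormal service times at large loads.

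Several of our tools are borrowed. Finite systems are compared with independent servers as in Sznitman \cite{Szn}. Lemma~\ref{lem:slot} adapts the coupling of renewal processes \cite{Lin}, and Lemma~\ref{lem:psi} is a fact of the kind given by Stone's decomposition \cite{Stone}. The use of a renewal equation to eliminate admissions from the departure rate is familiar from \cite{KR}. Lemma~\ref{lem:fluid} uses a functional of the age profile, in the spirit of \cite{AKKR}. We also use the path-switching argument of Karlin and McGregor \cite{KM}, and the fact that shortest-queue routing does not increase $\ell^1$ distances \cite{LM}.

\subsection{Contributions and Organization of the paper}

Our main result, Theorem~\ref{thm:large}, proves global stability and stationary insensitivity for $\lambda\ge\Lambda(G,d)$ and every $C\ge1$, when the service distribution $G$ satisfies Assumptions~\ref{as:1} and~\ref{as:2}. It covers underloaded, critically loaded and overloaded servers. It requires no monotonicity of the hazard rate and no moment beyond the mean. Theorem~\ref{thm:all} gives the same conclusions at all loads for two narrower classes of hazard rates.

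The main proof shows that a solution of the MFE defined for all real times must be constant. The effect of one extra job on a server is confined to a single unit of its capacity, and this effect can be removed by a renewal coupling. It follows that at large loads the time derivative of the occupancy tails almost solves the forward equation of a rapidly mixing birth--death chain. Its components therefore have almost the same sign, so that changes in blocking oppose changes in mean occupancy. The same renewal coupling then forces the derivative to vanish.

Sections~\ref{sec:model} and~\ref{sec:frame} describe the model and the notation. The results are stated in Section~\ref{sec:mf}. Sections~\ref{sec:prelim} to~\ref{sec:lin} contain the estimates that lead to the proof of Theorem~\ref{thm:large} in Section~\ref{sec:main}. Theorem~\ref{thm:all} is proved in Section~\ref{sec:ext}, and Section~\ref{sec:end} concludes.

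\section{System model and the routing policy}\label{sec:model}

Service times have distribution $G$, density $g$, tail $\Gb=1-G$ and hazard rate $\beta=g/\Gb$. The time unit is chosen so that their mean is one. Thus $\lambda$ is the offered load per server. Throughout, $d\ge2$.

\begin{tdef}[Power-of-$d$ routing]
Each arrival samples $d$ servers uniformly with replacement and selects one with the fewest jobs, breaking ties uniformly. It is accepted if the selected server has fewer than $C$ jobs.
\end{tdef}

The first assumption is that of \cite{VMM}, and is always in force.

\begin{assmp}\label{as:1}
The hazard rate $\beta$ is bounded and continuous on $[0,\infty)$.
\end{assmp}

We set $g=\Gb=0$ on $(-\infty,0)$ and write $dg$ for the distributional derivative of $g$ on $\RR$.

\begin{assmp}\label{as:2}
We have $g(x)>0$ for all large $x$, and $dg$ is a signed measure with $\int(1+x)\,|dg|(x)<\infty$.
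\end{assmp}

The integral condition holds for every bounded density with finite mean and finitely many intervals of monotonicity. Both assumptions hold for all phase-type distributions, gamma distributions of shape at least one, lognormal distributions, and Pareto distributions $\Gb(x)=(1+x/(\alpha-1))^{-\alpha}$ with $\alpha>1$.

\section{Mathematical framework}\label{sec:frame}

\subsection{Notation and terminology}

The state $\xi$ of a server is the counting measure of the ages of its jobs. Its occupancy is $X=X(\xi)$ and its departure rate is $B=\sum_{a\in\xi}\beta(a)$. Convolution is denoted by $*$. The norm $\|\cdot\|$ is the $\ell^1$ norm for vectors and the total variation norm for measures.

An occupancy distribution $(p_n)$ is described by its tails $R_n=\sum_{k\ge n}p_k$, so that $R_0=1$ and $R_{C+1}=0$. Put
\[
h_n(R)=\sum_{j=0}^{d-1}R_n^jR_{n+1}^{d-1-j}\quad(n<C),\qquad h_C(R)=0,\qquad b_n=dR_n^{d-1}.
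\]
Each $h_n$ takes values in $[0,d]$, is nondecreasing in $R$, and is $d^2$-Lipschitz for $\|\cdot\|_\infty$. Moreover,
\begin{equation}\label{eq:h}
\begin{gathered}
p_nh_n=R_n^d-R_{n+1}^d,\qquad h_n\ge b_{n+1}+p_n^{d-1}\qquad(n<C),\\
h_n\le b_n\le h_n+d^2p_n\qquad(n\le C).
\end{gathered}
\end{equation}
In particular, $h_n$ is nonincreasing in $n$. If a job is offered to $d$ servers with independent occupancies of law $(p_n)$, then $h_n/d$ is the probability that a given one accepts it, conditionally on that server having $n$ jobs.

\subsection{Poisson construction}

Let $\Pi$ be a Poisson process of points $(T,U,S)$ in $\RR\times(0,d]\times(0,\infty)$ with intensity $\lambda\,dt\,du\,G(ds)$. A server with predictable \emph{thresholds} $h_n(t)\in[0,d]$, where $h_C=0$, accepts a point if $U\le h_{X_{T-}}(T)$. It then holds the job during $[T,T+S)$.

The stationary infinite-server queue that accepts all points has a Poisson number of jobs, of mean $d\lambda$, and is empty at arbitrarily early times. Hence the server is well defined on all of $\RR$. Let $\varrho(L)$ be the probability that this queue is never empty during a given interval of length $L$. Then $\varrho(L)\to0$ as $L\to\infty$.

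Suppose that two servers use the same $\Pi$, with thresholds $h$ and $h'$. Let $q$ be the probability that one of them still holds, at time $t-L$, an initial job that did not come from $\Pi$. Once both are empty, they agree until a point falls between their thresholds. Therefore
\begin{equation}\label{eq:forget}
\PP(\xi_t\ne\xi'_t)\le q+\varrho(L)+\lambda\,\E\int_{t-L}^t\max_n|h_n(s)-h'_n(s)|\,ds .
\end{equation}

The $N$-server system is obtained from independent copies $\Pi_1,\dots,\Pi_N$ and the thresholds $h_n(R^N(t-))$, where $R^N$ is the vector of empirical tails. Construction on $\RR$ gives its stationary version. The stationary law is unique, since the system regenerates when it empties.

\section{Mean-field model}\label{sec:mf}

The MFE for a family of laws $\nu_t$ with occupancy tails $R(t)$ are
\begin{multline}\label{eq:mfe}
\frac{d}{dt}\langle\nu_t,\phi\rangle=\Big\langle\nu_t,\ \phi'(\xi)+\sum_{a\in\xi}\beta(a)\big[\phi(\xi-\delta_a)-\phi(\xi)\big]\\
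+\lambda h_X(R(t))\big[\phi(\xi+\delta_0)-\phi(\xi)\big]\Big\rangle .
\end{multline}
Here $\phi$ is bounded with bounded continuous derivatives, and $\phi'$ is the sum of its partial derivatives in the ages. Thus $\nu_t$ is the law of a single server with thresholds $h_n(t)=h_n(R(t))$. We use the following known result.

\begin{thm}[\cite{VMM}]\label{thm:vmm}
Under Assumption~\ref{as:1}, the MFE have a unique solution for each initial law, and a unique fixed point $\pi$. The occupancy distribution of $\pi$ is the fixed point $\pi^{(exp)}$ for exponential service times of mean one. Given the occupancy, the ages are independent with density $\Gb$.
\end{thm}

We write $R^*$ for the tails of $\pi^{(exp)}$. The two properties that we wish to establish are the following.
\begin{itemize}
\item[(GS)] Every solution of the MFE satisfies $\|\nu_t-\pi\|\to0$ as $t\to\infty$.
\item[(SI)] As $N\to\infty$, the stationary law of the states of any $k$ given servers converges to $\pi^{\otimes k}$ in total variation, for each fixed $k$. The stationary blocking probability converges to $\pi^{(exp)}(C)^d$.
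\end{itemize}

\begin{thm}\label{thm:large}
Let $d\ge2$ and let $G$ satisfy Assumptions~\ref{as:1} and~\ref{as:2}. There is $\Lambda=\Lambda(G,d)<\infty$ such that {\rm(GS)} and {\rm(SI)} hold for every $\lambda\ge\Lambda$ and every $C\ge1$.
\end{thm}

\begin{thm}\label{thm:all}
Let $G$ satisfy Assumption~\ref{as:1}. Suppose that either
\begin{enumerate}
\item[(i)] $\beta$ is nonincreasing, or
\item[(ii)] the total variation of $\beta$ on $[0,\infty)$ is less than $\beta(0)$.
\end{enumerate}
Then {\rm(GS)} and {\rm(SI)} hold for all $\lambda>0$, $C\ge1$ and $d\ge2$.
\end{thm}

Case (i) is an adaptation of the monotonicity method of \cite{BLP,VH}. Case (ii) includes every increasing hazard rate with $\beta(\infty)<2\beta(0)$. Both theorems will be proved by studying solutions with an infinite past.

\begin{tdef}
An \emph{entire solution} is a measurable family of tails $(R(t))_{t\in\RR}$ such that the server constructed on $\RR$ with thresholds $h_n(R(t))$ satisfies $\PP(X_t\ge n)=R_n(t)$ for all $n$ and $t$.
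\end{tdef}

An entire solution is Lipschitz, and the laws $\nu_t$ of its server solve the MFE. Time shifts of entire solutions are entire solutions. By Theorem~\ref{thm:vmm} and \eqref{eq:forget}, the only constant entire solution is $R^*$, and its server has law $\pi$.

\section{Preliminary results}\label{sec:prelim}

\begin{prop}\label{prop:reduce}
If $R^*$ is the only entire solution, then {\rm(GS)} and {\rm(SI)} hold.
\end{prop}

\begin{proof}
Let $\nu^k$ be solutions of the MFE and let $t_k\to\infty$. Suppose that the probability $q_k$ that an initial job is present at time $t_k/2$ tends to zero. We claim that $\|\nu^k_{t_k}-\pi\|\to0$.

Counting the points of $\Pi$ that arrive or expire gives $|R^k_n(t)-R^k_n(s)|\le2d\lambda|t-s|+q_k$ for $s,t\ge t_k/2$. Hence every subsequence of $R^k(t_k+\cdot)$ has a further subsequence that converges locally uniformly on $\RR$. By \eqref{eq:forget} the limit is an entire solution, so it is $R^*$. A second application of \eqref{eq:forget} proves the claim. Taking $\nu^k=\nu$ gives (GS).

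Now consider the stationary $N$-server system. Given its state at time $0$, let $\tilde R(t)$ be the tails of the solution of the MFE started from the empirical distribution. Run $N$ auxiliary servers from the same initial jobs, with the same $\Pi_i$ and with thresholds $h_n(\tilde R(t))$. They are conditionally independent, and their average conditional tails are $\tilde R(t)$.

Put $u(t)=\E\|R^N(t)-\tilde R(t)\|_\infty$. The expected fraction of servers that have differed from their auxiliary copies by time $t$ is at most $\lambda d^2\int_0^tu$. Thus $u(t)\le\sqrt{C/N}+\lambda d^2\int_0^tu$, and $u(t)\le\sqrt{C/N}\,e^{\lambda d^2t}$.

For the random initial law, the probability that an initial job is present at time $t/2$ has expectation at most $d\lambda\int_{t/2}^\infty\Gb$. By the claim, $\E\|\tilde R(t)-R^*\|_\infty\to0$ as $t\to\infty$, uniformly in $N$. Stationarity now gives $\E\|R^N(0)-R^*\|_\infty\to0$.

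Finally, compare server $i$ through \eqref{eq:forget} with the server driven by $\Pi_i$ with thresholds $h_n(R^*)$. The latter servers are independent with law $\pi$. This proves (SI), since the blocking probability equals $\E[R_C^N(0)^d]$.
\end{proof}

From here to the end of Section~\ref{sec:main}, Assumption~\ref{as:2} holds. The letters $K$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $G$ and $d$.

For a closed set $\Theta\subset\RR$, put $\Theta(u)=\inf\{\vartheta\in\Theta:\vartheta\ge u\}$. A \emph{slot} fed by $\Theta$ holds at most one job. If it becomes idle at time $u$, it starts its next job at time $\Theta(u)$, with an independent service time of law $G$. It is essential that the next lemma is uniform in $\Theta$.

\begin{lem}\label{lem:slot}
There is a measurable function $H$, depending only on $G$, with $\int_0^\infty H(x,z)\,dz\le K(1+x)$ and the following property. For every $\Theta$, $s$ and $x\ge0$, two slots that first become idle at times $s$ and $s+x$ can be coupled so that both have finished their previous jobs by a time $\sigma\ge s+x$, and they coincide from $\sigma$ on. Moreover, $\PP(\sigma>s+z)\le H(x,z)$, and the expected number of jobs started before $\sigma$ is at most $K(1+x)$.
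\end{lem}

\begin{proof}
Let $u\le u'$ be the times at which the two slots next become idle, and call $y=u'-u$ the gap. If $\Theta(u)\ge u'$, we stop and set $\sigma=u'$. Otherwise, an \emph{ordinary step} draws $S$, replaces $u$ by $\Theta(u)+S$, and reorders the pair. The new gap is at most $\max(y-S,S)$, and the larger time increases by at most $S$.

Choose $L$ with $\E\max(-S,S-L)\le-1/2$. The chain $y_k=\max(y_{k-1}-S_k,S_k)$ is monotone in $y_0=x$ and has drift at most $-1/2$ above $L$. Its hitting time $N_x$ of $[0,L]$ therefore satisfies $\E N_x\le2x$. The sum $W_x=\sum_{k\le N_x}S_k$ is nondecreasing in $x$, and $\E W_x\le2x$ by Wald's identity.

We take ordinary steps while the gap exceeds $L$. When it is at most $L$ and we have not stopped, we make a \emph{trial}. Fix $L'>L$ with $G(L')>G(L)$, and put $\vartheta=\Theta(u)$ and $\vartheta'=\Theta(u')$.

If $\vartheta'>\vartheta+L'$, the trial is an ordinary step. When $L<S\le L'$ we have $u'<\vartheta+S<\vartheta'$, and the construction stops. If $\vartheta'\le\vartheta+L'$, both slots start jobs, and we couple $\vartheta+S$ and $\vartheta'+S'$ maximally. These times agree, and the construction stops, with probability at least
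\[
\min_{0\le w\le L'}\int\min\{g(x),g(x+w)\}\,dx .
\]
This is positive, because $g$ is eventually positive and the integral is continuous in $w$. So each trial succeeds with conditional probability at least some $c\in(0,1)$.

In a trial, the new gap and the increase of the larger time are at most $L'+2\max(S,S')$, where $S'=0$ if it is not drawn. This is stochastically dominated by a fixed integrable variable $\Xi$, which we take independent of the $S_k$. A trial and the ordinary steps that follow it thus advance the larger time by an amount whose conditional tail is at most the integrable function $F(z)=\PP(\Xi+W_\Xi>z)$. They use at most $2+2\E\Xi$ jobs on average. The $k$th trial occurs with probability at most $(1-c)^{k-1}$. This bounds the number of jobs, and shows that we may take
\[
H(x,z)=\PP(x+W_x>z/2)+\sum_{k\ge1}(1-c)^{k-1}F\big(z/(4k^2)\big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem:psi}
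There is a finite signed measure $\psi$ on $[0,\infty)$, of total mass one, such that $g=\psi*\Gb$.
\end{lem}

\begin{proof}
Let $\mathsf U=\sum_{k\ge0}G^{*k}$ be the renewal measure. Lemma~\ref{lem:slot} with $\Theta=\RR$ gives $\|\mathsf U*\delta_x-\mathsf U\|\le K(1+x)$. Hence $\psi=\int(\mathsf U*\delta_x-\mathsf U)\,dg(x)$ is finite. Since $\mathsf U*\Gb=1$ on $[0,\infty)$ and $\int dg=0$, we get $\psi*\Gb=g$. Integrating this identity gives the mass.
\end{proof}

\begin{lem}\label{lem:feedback}
There is $K_0=K_0(G)\ge1$ with the following property. Let $v$ be bounded and measurable on $\RR$, let $y=-\Gb*v$, and let $\eta>0$. If $v(t)\sgn y(t)\ge-\eta$ whenever $|y(t)|>\eta$, then $\sup|y|\le K_0\eta$.
\end{lem}

\begin{proof}
Let $v_1=0$ where $|y|>\eta$ and $vy<0$, and let $v_1=v$ elsewhere. Then $y_1=-\Gb*v_1$ satisfies $|y-y_1|\le\eta$. Let $\tilde y=y$ where $|y|>\eta$, and let $\tilde y=\pm\eta$, with the sign of $v$, elsewhere. Then $\kappa=v_1/\tilde y$ is bounded and nonnegative, and $v_1=\kappa(y_1+e)$ with $|e|\le3\eta$.

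Fix $t$ and put $\alpha(s)=\int_0^sv_1(t-u)\,du$ for $s\ge0$. Since $\int[\alpha(s+x)-\alpha(s)]G(dx)=-y_1(t-s)$, we have, almost everywhere,
\begin{equation}\label{eq:alpha}
\alpha'(s)+\kappa(t-s)\int[\alpha(s+x)-\alpha(s)]\,G(dx)=\kappa(t-s)e(t-s).
\end{equation}
Let $\Theta$ be a Poisson process of rate $\kappa(t-s)$ on $s\ge0$. For a slot fed by $\Theta$, let $\zeta_s$ be the first time from $s$ on at which it is idle. While the slot is busy, $\zeta_s$ is constant. While it is idle, $\zeta_s=s$, and $\zeta_s$ jumps by a service time at rate $\kappa(t-s)$. So \eqref{eq:alpha} gives
\[
\E\alpha(\zeta_s)=\E\alpha(\zeta_0)+\E\sum_{\text{starts }\vartheta\le s}e(t-\vartheta).
\]
Apply this to a slot with $\zeta_0=0$ and to one with $\zeta_0=S$ of law $G$. Couple them, given $\Theta$ and $S$, by Lemma~\ref{lem:slot}. Their values of $\zeta_s$ agree if $\sigma\le s$, and lie in $[s,\sigma]$ otherwise. Subtraction yields
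\[
|y_1(t)|=|\E\alpha(S)|\le K\eta+\sup|v|\;\E[\sigma\ind{\sigma>s}].
\]
Since $\E\sigma<\infty$, we may let $s\to\infty$.
\end{proof}

\section{Concentration of the occupancy}\label{sec:conc}

We now consider an entire solution and its server, with $\lambda$ large. \emph{All estimates are uniform in $C$, in the entire solution and in time.} A quantity is \emph{negligible}, written $\ngl$, if it is $O(\lambda^{-j})$ for every $j$. Put
\[
m_0=\min(\lambda,C),\qquad m(t)=\E X_t,\qquad a(t)=h_{X_t}(t).
\]
By \eqref{eq:h}, $\E a=1-R_C^d$. Therefore
\begin{equation}\label{eq:mean}
m=\lambda\,\Gb*(1-R_C^d),\qquad m\le m_0 .
\end{equation}

Let $\varphi(x,S)$ be bounded and vanish for $x<0$, with $\int\E|\varphi(x,S)|\,dx<\infty$. Consider the sum of $\varphi(t-T,S)$ over accepted points, minus its compensator $\lambda\int a(s)\,\E\varphi(t-s,S)\,ds$. The exponential martingale of $\Pi$ shows that this difference $\mathcal N_t$ satisfies $\E e^{\theta\mathcal N_t}\le e^{K\lambda\theta^2}$ for $|\theta|\le1$, with $K$ depending also on $\varphi$. We use two choices:
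\[
\varphi=\ind{0\le x<S}\qquad\text{and}\qquad\varphi=\beta(x)\ind{0\le x<S}-\psi((x-S,x]).
\]
The second has mean $g(x)-\psi*\Gb(x)=0$. We obtain
\begin{equation}\label{eq:noise}
\begin{gathered}
X_t=\lambda\,(\Gb*a)(t)+\mathcal N_t,\qquad B_t=(\psi*X)(t)+\mathcal N'_t,\\
\E e^{\theta\mathcal N_t},\ \E e^{\theta\mathcal N'_t}\le e^{K\lambda\theta^2}\qquad(|\theta|\le1).
\end{gathered}
\end{equation}

Let $\mathcal A$ be the space of measurable functions from $\RR$ to $[0,d]$, with the weak-$*$ topology. It is compact and metrizable. The map $a\mapsto\Gb*a$ is continuous from $\mathcal A$ to the topology of locally uniform convergence. The next lemma identifies fluid limits.

\begin{lem}\label{lem:fluid}
Let $0<\ell\le d$ and $c_*\ge0$. Let $a_i,\chi_i$, $1\le i\le k$, be random elements of $\mathcal A$, where the $a_i$ have a common law and $\E[\chi_i\mid a_i]=a_i/k$. Put $x_i=\Gb*a_i$ and $\underline x=\min_ix_i$. Suppose that almost surely, for almost all times,
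\[
x_i\le c_*,\qquad\sum_i\chi_i\le\ell,\qquad\chi_i(x_i-\underline x)=0,\qquad\Big(\ell-\sum_i\chi_i\Big)(c_*-\underline x)=0 .
\]
Then $x_i\equiv\gamma:=\min(\ell,c_*)$ almost surely.
\end{lem}

\begin{proof}
Write $a=a_1$ and $x=x_1$. The function $x$ is Lipschitz, with $\dot x=a-g*a$. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Hence $\sum_i\chi_i\dot x_i=\ell\,\dot{\underline x}$, and $\E[a\dot x]=\ell\,\E\dot{\underline x}$. The bounded function
\[
\mathcal E(t)=\tfrac12\E(\Gb*a^2)(t)-\ell\,\E\underline x(t)
\]
thus satisfies
\[
\dot{\mathcal E}=-\tfrac12\E\big[a^2-2a(g*a)+g*a^2\big]\le-\tfrac12\E\dot x^2 .
\]
So $\int_\RR\E\dot x^2<\infty$. By Lemma~\ref{lem:psi}, $a-x=\dot x+\psi*x-x$. For each $z\ge0$ we have $\E|x(t-z)-x(t)|^2\le z\int_{-\infty}^t\E\dot x^2$. Dominated convergence gives $\int_{t-1}^t\E|a-x|\to0$ as $t\to-\infty$.

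The hypotheses also give $\E a\le\ell$ and
\[
\E[a(c_*-x)]=\ell\,\E[c_*-\underline x]\ge\ell\,\E[c_*-x].
\]
In each of the cases $\gamma=c_*$ and $\gamma=\ell$, these imply $\E[(a-\gamma)(x-\gamma)]\le0$. Therefore $\E(x-\gamma)^2\le d\,\E|a-x|$. It follows that $\int_{t-1}^t\E(|a-\gamma|+|x-\gamma|)\to0$ as $t\to-\infty$, and so $\mathcal E(-\infty)=\gamma^2/2-\ell\gamma$.

On the other hand, Jensen's inequality and $x\le c_*$ give
\[
\mathcal E(t)\ge\E\big[\tfrac12x(t)^2-\ell x(t)\big]\ge\tfrac12\gamma^2-\ell\gamma+\tfrac12\E(x(t)-\gamma)^2 .
\]
Since $\mathcal E$ is nonincreasing, $x\equiv\gamma$.
\end{proof}

\begin{lem}\label{lem:ld}
For each $\eta>0$ there is $c_\eta>0$ such that, for large $\lambda$,
\[
\PP(|X_t-m_0|>\eta\lambda)+\PP(|B_t-m_0|>\eta\lambda)\le e^{-c_\eta\lambda}.
\]
\end{lem}

\begin{proof}
Take a sequence of capacities and entire solutions with $\lambda\to\infty$ and $\min(C/\lambda,d)\to c_*$. Then $m_0/\lambda\to\gamma=\min(1,c_*)$.

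Take $d$ independent copies of the server. Let $\chi_i(t)$ be the probability, given their occupancies at time $t$, that a job offered to them is accepted by copy $i$. Then $\E[\chi_i\mid a_i]=a_i/d$. Also, $\chi_i$ vanishes unless copy $i$ has minimal occupancy, and $\sum_i\chi_i=1$ unless all copies are full. By \eqref{eq:noise} and the continuity of convolution, every limit in law on $\mathcal A^{2d}$ satisfies the hypotheses of Lemma~\ref{lem:fluid} with $k=d$ and $\ell=1$. Hence $X_t/\lambda\to\gamma$ in probability. The convergence is uniform in $t$, since the argument applies to arbitrary shifts.

Consequently, for every $\delta>0$ and uniformly in $t$, we have $h_n(t)\to0$ on $n>(\gamma+\delta)\lambda$ and $h_n(t)\to d$ on $n<(\gamma-\delta)\lambda$.

Now condition a single server on any events of probability $e^{-o(\lambda)}$. By \eqref{eq:noise}, $\mathcal N_t/\lambda$ still tends to zero in probability. So every conditional limit in law of $a$ satisfies, with $x=\Gb*a$,
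\[
a\,(x-\gamma)^+=0,\qquad(d-a)(\gamma-x)^+=0 .
\]
On $\{x>\gamma\}$ we have $\dot x=-g*a\le0$. If $x(t)>\gamma$, then $x>\gamma$ and $a=0$ on all of $(-\infty,t]$, which gives the contradiction $x(t)=0$. Thus $x\le\gamma$. Lemma~\ref{lem:fluid}, with $k=1$, $\chi_1=a$, $\ell=d$ and $\gamma$ in place of $c_*$, gives $x\equiv\gamma$.

If the exponential bound for $X$ failed, then after shifting time the events $\{|X_0-m_0|>\eta\lambda\}$ would have probability $e^{-o(\lambda)}$ along such a sequence. Conditioning on them contradicts what we have just proved.

Finally, $X_t$ is dominated by a Poisson variable of mean $d\lambda$. The bound for $X$ and the Cauchy--Schwarz inequality give $\E e^{\theta|X_t-m_0|}\le2e^{\theta\eta\lambda}$ for a small $\theta=\theta(\eta)>0$. By Jensen's inequality, the same estimate holds for $|\psi*(X-m_0)|/\|\psi\|$. Since $\eta$ is arbitrary, the bound for $B$ follows from \eqref{eq:noise}.
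\end{proof}

In the drift computations below we use the filtration that records ages but not residual service times. In it, $X$ increases at rate $\lambda h_X$ and decreases at rate $B$.

\begin{lem}\label{lem:tight}
There is $\theta>0$ such that, for large $\lambda$,
\begin{gather}
\E e^{\theta|X_t-m(t)|}\le K,\qquad|m(t)-m_0|\le K\log\lambda,\label{eq:tight}\\
\E(B_t-m_0)^2\le K\lambda,\qquad\PP\big(|B_t-m_0|>\sqrt\lambda\log\lambda\big)=\ngl.\label{eq:B}
\end{gather}
\end{lem}

\begin{proof}
Let $M_\pm(t)=\E e^{\pm\theta X_t}$, and let $\E_\pm$ denote expectation with density $e^{\pm\theta X_t}/M_\pm$. Both densities are at most $e^{\theta(X_t+\lambda)}$, and $B\le X\sup\beta$. By Lemma~\ref{lem:ld} and the Cauchy--Schwarz inequality, $|\E_\pm B_t-m_0|\le\lambda/8$ if $\theta$ is small and $\lambda$ is large. From
\[
\frac d{dt}\log M_\pm=\lambda(e^{\pm\theta}-1)\E_\pm h_X+(e^{\mp\theta}-1)\E_\pm B
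\]
we get, for a small fixed $\theta$,
\begin{equation}\label{eq:MM}
\frac d{dt}\log(M_+M_-)\le\lambda\theta\big(\E_+h_X-\E_-h_X+\tfrac12\big).
\end{equation}

Put $\omega=(M_+M_-)^{-1/2}$ and suppose that $\omega\le1/(8d)$. Define $k\in\RR$ by $e^{\theta k}/M_+=e^{-\theta k}/M_-=\omega$. Then $\PP_+(X<k)\le\omega$ and $\PP_-(X\ge k)\le\omega$, so that $q=\PP(X\ge k)\in(0,1)$. Since $h_n$ is nonincreasing in $n$, an increasing tilt lowers its conditional mean and a decreasing tilt raises it. By \eqref{eq:h},
\begin{align*}
\E_+h_X&\le d\omega+\E[h_X\mid X\ge k]\le d\omega+q^{d-1},\\
\E_-h_X&\ge\E[h_X\mid X<k]-d\omega=\frac{1-q^d}{1-q}-d\omega\ge1+q^{d-1}-d\omega .
\end{align*}
So the right side of \eqref{eq:MM} is at most $-\lambda\theta/4$ whenever $M_+M_-\ge64d^2$. The product is bounded on $\RR$, by $e^{\theta C}$, and hence never exceeds $64d^2$. Jensen's inequality gives $\E e^{\pm\theta(X_t-m(t))}\le M_+M_-$, which proves the first bound.

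By \eqref{eq:mean}, $m-m_0=-\Gb*v\le0$ with $v=m_0-\lambda(1-R_C^d)\le\lambda R_C^d$. If $m(t)-m_0<-K\log\lambda$ with $K$ large, the first bound gives $R_C(t)\le1/\lambda$, so $v(t)\le1$. Lemma~\ref{lem:feedback} with $\eta=K\log\lambda$ proves the second bound.

Finally, $B-m_0=\psi*(X-m)+\psi*(m-m_0)+\mathcal N'$. The first term has a bounded exponential moment by Jensen's inequality, and the second is $O(\log\lambda)$. So \eqref{eq:B} follows from \eqref{eq:noise}.
\end{proof}

\section{Linearized mean-field equations}\label{sec:lin}

Put $\tau=\lambda^{-1}\log^3\lambda$. Let $Z$ be the birth--death chain on $\{1,\dots,C\}$ with birth rates $\lambda b_n(t)$ and death rate $m_0$, killed when it jumps to $0$ or $C+1$. Denote its substochastic transition matrices by $Q_{s,t}$.

\begin{lem}\label{lem:meet}
There is $c>0$ such that the following hold for every $s$.
\begin{enumerate}
\item[(i)] Outside an event of negligible probability, $\int_s^{s+\tau}p_{X_u}(u)^{d-1}du\ge c\tau$.
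\item[(ii)] Start two independent copies of $Z$ at time $s$, within $\log^2\lambda$ of $m_0$. The probability that both survive until $s+\tau$ without meeting is negligible.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:spread}
\sum_kp_k|h_n-h_k|\ge c-Kp_n .
\end{equation}
For $n=C$ the sum is $1-p_C^d$. For $n<C$, by \eqref{eq:h}, it equals
\[
1-R_n^d-R_{n+1}^d+R_C^d+(R_n+R_{n+1}-1)h_n\ \ge\ \int_0^1d\,|u^{d-1}-R_n^{d-1}|\,du-Kp_n .
\]
The integral is a positive continuous function of $R_n\in[0,1]$. This proves \eqref{eq:spread}.

If $X'$ is an independent copy of $X$, the drift of $|X-X'|$ is at most
\[
-\lambda|h_X-h_{X'}|+2(d+1)\lambda\ind{X=X'}+|B-m_0|+|B'-m_0| .
\]
Let $V(u,n)=\E|n-X_u|$. Averaging over $X'$ and using \eqref{eq:B} and \eqref{eq:spread}, we see that the drift of $V(u,X_u)$ is at most
\begin{equation}\label{eq:drift}
-c\lambda+K\lambda p_{X_u}(u)+|B_u-m_0|+K\sqrt\lambda .
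\end{equation}
Outside an event of negligible probability, Lemma~\ref{lem:tight} gives $V(s,X_s)\le2\log^2\lambda=o(\lambda\tau)$ and $\int_s^{s+\tau}|B_u-m_0|\,du\le\tau\lambda^{2/3}$. The martingale part of $V(u,X_u)$ has jumps of size at most one, and on this event its predictable variation is at most $K\lambda\tau$.

For such a martingale, Bernstein's inequality \cite[Appendix B]{SW} bounds the probability of a deviation $z$ with predictable variation at most $w$ by $2e^{-z^2/(2(w+z))}$. For $z$ equal to any fixed multiple of $\lambda\tau$ and $w=K\lambda\tau$, this is negligible. Since $V\ge0$, integrating \eqref{eq:drift} gives $\int_s^{s+\tau}p_{X_u}(u)\,du\ge c\tau$ outside an event of negligible probability. Jensen's inequality proves (i).

By \eqref{eq:h}, $|b_n-h_n|\le d^2p_n$. So \eqref{eq:drift} holds also for $Z$ until it is killed, with $B_u$ replaced by $m_0$. Hence (i) holds for each copy of $Z$ on the event that it survives. Until the copies $Z<Z'$ meet or one is killed, the drift of $Z'-Z$ is
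\[
\lambda(b_{Z'}-b_Z)\le-\lambda p_Z^{d-1}.
\]
The initial gap is $o(\lambda\tau)$. Another application of Bernstein's inequality proves (ii).
\end{proof}

For $1\le n\le C$, put $f_n(\xi)=(B-m_0)\ind{X=n}$. Then
\begin{equation}\label{eq:R}
\dot R_n=\lambda(R_{n-1}^d-R_n^d)-m_0(R_n-R_{n+1})-\langle\nu_t,f_n\rangle .
\end{equation}
Define
\[
r=(\dot R_1,\dots,\dot R_C),\qquad\eps=\operatorname*{ess\,sup}_t\|r(t)\|<\infty,\qquad E_n(t)=\frac d{dt}\langle\nu_t,f_n\rangle .
\]
For a set $A$ of levels, let $A^+$ be the set of levels within distance one of $A$.

\begin{lem}\label{lem:resp}
The map $t\mapsto\nu_t$ is Lipschitz in total variation. In particular, $r$ is Lipschitz. For every $A$ and almost every $t$,
\begin{align}
\sum_{n\in A}|r_n(t)|&\le K\eps\log^3\lambda\,\big(\PP(X_t\in A^+)+\ngl\big),\label{eq:r}\\
\sum_{n\in A}|E_n(t)|&\le K\eps\sqrt\lambda\log^4\lambda\,\big(\PP(X_t\in A^+)+\ngl\big).\label{eq:E}
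\end{align}
\end{lem}

\begin{proof}
Let $P_{s,t}$ be the transition operators of the server. For bounded measurable $f$, put $\Delta_{s,t}f(\xi)=P_{s,t}f(\xi+\delta_0)-P_{s,t}f(\xi)$ if $X(\xi)<C$, and $\Delta_{s,t}f(\xi)=0$ otherwise.

\emph{The effect of one job.} Fix $s$ and suppose that $X_s<C$. Consider a background server started from $\xi_s$ together with one permanent job, and let $Y$ be its occupancy. Let $\Theta$ be the set of epochs of points of $\Pi$ after $s$ such that
\[
h_{Y_{T-}}(T)<U\le h_{Y_{T-}-1}(T).
\]
The background rejects these points. Hence, given the $\sigma$-field $\mathcal G$ generated by the background and $\Theta$, their service times are independent with law $G$.

Replace the permanent job by a slot fed by $\Theta$. When the slot is busy, the resulting server has $Y$ jobs and accepts exactly the points accepted by the background. When the slot is idle, it has $Y-1$ jobs and also accepts the points of $\Theta$. So it is a server with the original thresholds. If the slot is idle at time $s$, this server is $\xi$ itself. If the slot starts a job at time $s$, it is the server started from $\xi_s+\delta_0$.

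Lemma~\ref{lem:slot}, applied given $\mathcal G$, shows that
\[
|\Delta_{s,t}f|\le2\sup|f|\,\Hb(t-s),\qquad\Hb(z)=\int H(x,z)\,G(dx),\qquad\int_0^\infty\Hb\le K .
\]

\emph{Time shifts.} The law $\nu_{t+\delta}$ is that of a server with shifted thresholds at time $t$. The two generators differ by a bounded arrival operator. Duhamel's formula gives
\[
\langle\nu_{t+\delta}-\nu_t,f\rangle=\lambda\int_{-\infty}^t\big\langle\nu_{s+\delta},\,[h_X(s+\delta)-h_X(s)]\,\Delta_{s,t}f\big\rangle\,ds ,
\]
the boundary term at $-\infty$ being zero by \eqref{eq:forget}. The bracket is at most $d^2\eps|\delta|$ in absolute value. This proves the Lipschitz property, and that of $r$ follows from \eqref{eq:R}. By dominated convergence, wherever the derivative exists,
\begin{equation}\label{eq:duh}
\Big|\frac d{dt}\langle\nu_t,f\rangle\Big|\le\lambda d^2\eps\int_{-\infty}^t\E|\Delta_{s,t}f(\xi_s)|\,ds .
\end{equation}

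\emph{A finer comparison of the slots.} Let $J_t$ be the indicator that the first slot is idle at time $t$, and let $\beta_t$ be its departure rate, which is zero when it is idle. Use primes for the second slot, and put
\[
\Gamma_{s,t}=\big|\E[J'_t-J_t\mid\mathcal G]\big|+\big|\E[\beta'_t-\beta_t\mid\mathcal G]\big|,\qquad z=t-s,\qquad w=\Theta(s)-s .
\]
We always have $\Gamma_{s,t}\le K\Hb(z)$. Until the first point of $\Theta$ we have $Y=X+1$, and by \eqref{eq:h} the intensity of $\Theta$ is $\lambda(h_X-h_{X+1})\ge\lambda p_X^{d-1}$. The probability that no point occurs while the compensator reaches $c\lambda\tau$ is at most $e^{-c\lambda\tau}$. So Lemma~\ref{lem:meet}(i) gives
\begin{equation}\label{eq:w}
\PP(X_s<C,\ w>\tau)=\ngl .
\end{equation}

Suppose that $w\le\tau<z$. The two slots start their first jobs at times $s+w$ and $s$. Let $k(u)$ be the conditional expectation, given $\mathcal G$, of the departure rate at time $t$ of a slot that becomes idle at time $u\le t$. Put $k(u)=0$ for $u>t$. Conditioning on the first departure gives
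\[
\E[\beta'_t-\beta_t\mid\mathcal G]=g(z)-g(z-w)+\int_0^\infty[g(x)-g(x-w)]\,[k(s+x)-k(s)]\,dx .
\]
Here we could subtract $k(s)$ because both densities integrate to one. The same formula, without the term $g(z)-g(z-w)$, holds for $J$ with the corresponding $k$. By Lemma~\ref{lem:slot}, $|k(s+x)-k(s)|\le KH(x,z)$ in both cases. This includes $x>z$, where $H(x,z)\ge1$.

Let $\omega(x)=|dg|([x-\tau,x])$. Assumption~\ref{as:2} gives $\int(1+x)\omega(x)\,dx\le K\tau$. We conclude that
\begin{equation}\label{eq:Gamma}
\Gamma_{s,t}\le\Omega(z)+K\Hb(z)\ind{w>\tau},
\end{equation}
where
\[
\Omega(z)=K\ind{z\le\tau}+\omega(z)+K\int\omega(x)H(x,z)\,dx,\qquad\int_0^\infty\Omega\le K\tau .
\]

\emph{Conclusion.} Let $B^Y_t$ be the departure rate of the background. Then
\begin{align*}
\ind{X_t\ge n}&=\ind{Y_t\ge n}-J_t\ind{Y_t=n},\\
f_n(\xi_t)&=(B^Y_t-m_0)\big[(1-J_t)\ind{Y_t=n}+J_t\ind{Y_t=n+1}\big]+\beta_t\ind{Y_t=n},
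\end{align*}
and likewise for the second server. Moreover, $|B^Y_t-B_t|\le\sup\beta$, and $Y_t\in\{n,n+1\}$ implies $|X_t-n|\le1$. Setting $\Gamma_{s,t}=0$ when $X_s=C$, we obtain
\begin{align*}
\sum_{n\in A}\E|\Delta_{s,t}\ind{X\ge n}(\xi_s)|&\le\E\big[\Gamma_{s,t}\ind{X_t\in A^+}\big],\\
\sum_{n\in A}\E|\Delta_{s,t}f_n(\xi_s)|&\le K\,\E\big[\Gamma_{s,t}(1+|B_t-m_0|)\ind{X_t\in A^+}\big].
\end{align*}
Insert these bounds in \eqref{eq:duh} and use \eqref{eq:Gamma}. By \eqref{eq:B}, \eqref{eq:w} and the Cauchy--Schwarz inequality, the events $\{w>\tau\}$ and $\{|B_t-m_0|>\sqrt\lambda\log\lambda\}$ contribute a negligible multiple of $\eps$. Since $\lambda\tau=\log^3\lambda$, this proves \eqref{eq:r} and \eqref{eq:E}.
\end{proof}

By continuity, \eqref{eq:r} holds for every $t$. Differentiating \eqref{eq:R} gives, with $r_0=r_{C+1}=0$,
\begin{equation}\label{eq:lin}
\dot r_n=\lambda b_{n-1}r_{n-1}+m_0r_{n+1}-(\lambda b_n+m_0)r_n-E_n .
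\end{equation}
Apart from $E_n$, this is the forward equation of $Z$. Hence \eqref{eq:E} implies
\begin{equation}\label{eq:mild}
\|r(t)-r(s)Q_{s,t}\|\le\lambda^{1/2+o(1)}(t-s)\,\eps\qquad(s\le t).
\end{equation}

\section{Insensitivity at large loads}\label{sec:main}

\noindent{\bf Proof of Theorem~\ref{thm:large}:}
By Proposition~\ref{prop:reduce}, it suffices to show that $\eps=0$ for every entire solution when $\lambda$ is large. Suppose that $\eps>0$. Put
\[
y=\dot m=\sum_nr_n,\qquad v=\lambda b_Cr_C,\qquad\eta=\frac1{2K_0}.
\]
Differentiating \eqref{eq:mean} gives $y=-\Gb*v$. We shall verify the hypothesis of Lemma~\ref{lem:feedback} with $\eta\eps$ in place of $\eta$.

\medskip\noindent\emph{Step 1: the components of $r$ have almost the same sign.}
Fix $t$, and write $Q=Q_{t-\tau,t}$. Let $\rho$ be the restriction of $r(t-\tau)$ to the levels within $\log^2\lambda$ of $m_0$. By \eqref{eq:tight}, \eqref{eq:r} and \eqref{eq:mild},
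\[
\|r(t)-\rho Q\|\le\lambda^{-1/2+o(1)}\eps .
\]
Let $\mu=\rho^+Q$, $\mu'=\rho^-Q$ and $A=\{n:\mu_n>\mu'_n\}$. Then
\begin{align*}
\|(\rho Q)^+\|\,\|(\rho Q)^-\|&=[\mu(A)-\mu'(A)]\,[\mu'(A^c)-\mu(A^c)]\\
&\le\mu(A)\mu'(A^c)-\mu(A^c)\mu'(A).
\end{align*}
The last expression is an integral over pairs of independent surviving paths of $Z$, started from $\rho^+$ and $\rho^-$. Exchanging the paths after their first meeting shows that the pairs that meet contribute zero. By Lemma~\ref{lem:meet}(ii), the expression is at most $\eps^2\,\ngl$. Therefore, for all $t$,
\begin{equation}\label{eq:sign}
\|r(t)\|-|y(t)|=2\min\big(\|r(t)^+\|,\|r(t)^-\|\big)\le\lambda^{-1/2+o(1)}\eps .
\end{equation}
In particular,
\begin{equation}\label{eq:supy}
\sup|y|\ge(1-o(1))\,\eps .
\end{equation}

\medskip\noindent\emph{Step 2: the tails vary slowly.}
Suppose that $|y(t)|>\eta\eps$. By \eqref{eq:mild} and \eqref{eq:sign},
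\begin{equation}\label{eq:persist}
|y(s)|\ge\|r(s)\|-o(\eps)\ge\|r(t)\|-o(\eps)\ge\eta\eps/2\qquad(t-\lambda^{-0.55}\le s\le t).
\end{equation}
By continuity, $y$ has constant sign on this interval. Such a time $t$ exists by \eqref{eq:supy}. The oscillation of $m$ is at most $K\log\lambda$, so $\eps\le\lambda^{0.55+o(1)}$.

Sum \eqref{eq:R} over the levels above $n$ and use \eqref{eq:B}. With $\gamma=m_0/\lambda\le1$, we get, at all times,
\begin{equation}\label{eq:balance}
|R_n^d-R_C^d-\gamma R_{n+1}|\le\lambda^{-0.44}\qquad(0\le n<C).
\end{equation}
The bound on $\eps$ also gives
\begin{equation}\label{eq:slow}
\|R(s)-R(t)\|\le\lambda^{-0.44}\qquad(|s-t|\le\tau).
\end{equation}

\medskip\noindent\emph{Step 3: the sign of $v$.}
Suppose that $y(t)>\eta\eps$. We show that $v(t)\ge-\eta\eps$. The case $y(t)<-\eta\eps$ follows by changing the signs of $r$ and $E$ in \eqref{eq:lin}. By \eqref{eq:sign} and \eqref{eq:persist},
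\begin{equation}\label{eq:neg}
\|r(s)^+\|\ge\eta\eps/2,\qquad\|r(s)^-\|\le\lambda^{-1/2+o(1)}\eps\qquad(t-\tau\le s\le t).
\end{equation}

\emph{Case 1: $R_C(t)\ge\lambda^{-0.42}$.} We claim that, at time $t$,
\begin{equation}\label{eq:double}
R_{n+1}\le4R_n^d\qquad(0\le n<C).
\end{equation}
If $\gamma\ge1/2$, this follows from \eqref{eq:balance} and $R_{n+1}\ge\lambda^{-0.42}$. If $\gamma<1/2$, then \eqref{eq:balance} with $n=0$ gives $R_C^d\ge1/4$, which again implies \eqref{eq:double}.

Thus $4R_{n+1}\le(4R_n)^2$. By \eqref{eq:tight}, $4R_n\le1/2$ for $n\ge m(t)+K$. Since $R_C\ge\lambda^{-0.42}$, it follows that $C\le m(t)+K\log\log\lambda$.

Let $s=t-1/\lambda$, so that $|m(s)-m(t)|\le1$. By \eqref{eq:tight} and \eqref{eq:r}, the levels below $m(s)-K\log\log\lambda$ contribute $o(\eps)$ to $\|r(s)\|$ if $K$ is large. So $r(s)^+$ has mass at least $\eta\eps/4$ on levels $n$ with $j:=C-n=O(\log\log\lambda)$.

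For such $n$, consider the paths of $Z$ that make exactly $j$ upward jumps in $[s,t]$ and no other jump. The total jump rate is at most $(d+1)\lambda$. By \eqref{eq:slow}, $R_i(u)\ge R_i(t)/2$ for $u\in[s,t]$. By \eqref{eq:double}, $R_i^{d-1}\ge R_{i+1}/(4R_i)$ at time $t$. Therefore
\[
Q_{s,t}(n,C)\ge\frac{e^{-(d+1)}}{j!}\prod_{i=n}^{C-1}\Big(\frac{R_i(t)}2\Big)^{d-1}\ge\frac{e^{-(d+1)}}{j!\,2^{(d+1)j}}\,R_C(t)\ge\lambda^{-0.42-o(1)} .
\]
Together with \eqref{eq:mild} and \eqref{eq:neg}, this gives
\[
r_C(t)\ge\lambda^{-0.42-o(1)}\eps-\lambda^{-1/2+o(1)}\eps>0 .
\]
Hence $v(t)\ge0$.

\emph{Case 2: $R_C(t)<\lambda^{-0.42}$.} Taking $n=0$ in \eqref{eq:balance} gives $m_0\ge\lambda/2$. Taking $n=C-1$ and using \eqref{eq:slow} gives $R_{C-1}\le K\lambda^{-0.42/d}$ on $[t-\tau,t]$. Use \eqref{eq:E} with $A=\{C\}$, the bound $b_{C-1}\le dR_{C-1}$, and \eqref{eq:neg}. Equation \eqref{eq:lin} yields, on this interval,
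\[
\dot r_C+(\lambda b_C+m_0)r_C\ge-\lambda^{1/2-0.42/d+o(1)}\eps .
\]
Integrating, and noting that $e^{-\lambda\tau/2}$ is negligible, we get $r_C(t)\ge-\lambda^{-1/2-0.42/d+o(1)}\eps$. Therefore
\[
v(t)=\lambda dR_C(t)^{d-1}r_C(t)\ge-\lambda^{1/2-0.42(d-1+1/d)+o(1)}\eps\ge-\eta\eps ,
\]
because $d-1+1/d\ge3/2$.

\medskip\noindent\emph{Step 4: conclusion.}
Lemma~\ref{lem:feedback} now gives $\sup|y|\le K_0\eta\eps=\eps/2$. This contradicts \eqref{eq:supy} when $\lambda$ exceeds a threshold that depends only on $G$ and $d$. Every entire solution is therefore constant, and equals $R^*$. \qed

\section{Extensions to all loads}\label{sec:ext}

\noindent{\bf Proof of Theorem~\ref{thm:all}:}
Again it suffices, by Proposition~\ref{prop:reduce}, to show that $R^*$ is the only entire solution.

\medskip\noindent\emph{Case (i).}
For a measurable family of tails $R$ on $\RR$, let $\mathcal TR$ be the tails of the server with thresholds $h_n(R(t))$. We show that $R\le R'$ implies $\mathcal TR\le\mathcal TR'$.

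Start both servers empty, with common arrival points $(T,U)$. Maintain an injection from the jobs of the first server to jobs of the second that are at least as old. Since $\beta$ is nonincreasing, departures can be coupled so that a matched job of the second server never leaves before its partner. Jobs accepted by both servers are matched with each other. The first server alone can accept a job only if $X<X'$. The new job has age zero, so it can then be paired with any unmatched job of the second server. Letting the starting time tend to $-\infty$ proves the monotonicity of $\mathcal T$.

Iterate $\mathcal T$ from the largest and from the smallest constant vector of tails. The iterates are constant in time, form monotone sequences, and enclose every entire solution. By \eqref{eq:forget} their limits are constant entire solutions. Both limits therefore equal $R^*$.

\medskip\noindent\emph{Case (ii).}
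Let $V(a)$ be the total variation of $\beta$ on $[a,\infty)$. Put $\kappa=\beta-V$ and $W(a)=\exp\int_0^aV$. Then $\kappa_0:=\kappa(0)>0$, and
\begin{equation}\label{eq:kappa}
\kappa(b)-\kappa(a)\ge2(\beta(b)-\beta(a))^+\quad(a\le b),\qquad\Gb(a)W(a)\le e^{-\kappa_0a}.
\end{equation}
Give a job of age $a$ the weight $W(a)\ge1$, and an empty place the weight $0$. Let $D(\xi,\xi')$ be the least sum of absolute differences of weights over all matchings of the $C$ places of two servers. Matching in order of age, with empty places first, is optimal. Also,
\[
D(\xi,\xi')=\int_0^\infty|n_z(\xi)-n_z(\xi')|\,dz ,
\]
where $n_z$ counts the weights exceeding $z$. In particular $D\ge|X-X'|$, and arrivals change $D$ by exactly the amount by which they change $|X-X'|$.

Take two entire solutions and couple their servers from a time $s$ on. Use common arrival points $(T,U)$, and let jobs matched in order of age leave together at the smaller of their hazard rates. For a matched pair of ages $a\le b$, the drift of the distance between its two places, due to ageing and departures, is
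\[
-\kappa(b)W(b)+\kappa(a)W(a)+2(\beta(b)-\beta(a))^+W(a)\le-\kappa_0\,(W(b)-W(a)),
\]
by \eqref{eq:kappa}. For a job of age $b$ matched with an empty place, it is $-\kappa(b)W(b)\le-\kappa_0W(b)$. Rematching can only reduce the total. So ageing and departures contribute at most $-\kappa_0D$ to the drift of $D$.

Arrivals contribute
\begin{equation}\label{eq:arr}
\lambda\,\E\big[\sgn(X-X')(h_X-h'_{X'})+\ind{X=X'}|h_X-h'_{X'}|\big]
\end{equation}
to its mean drift. To bound this, take $d$ independent copies $(X_i,X'_i)$ of the pair. Offer one job to each of the two groups of $d$ servers, breaking ties by a common random order. Let $\chi_i$ and $\chi'_i$ be the acceptance indicators. Given the $i$th pair, their means are $h_{X_i}/d$ and $h'_{X'_i}/d$. By Jensen's inequality, \eqref{eq:arr} is at most
\[
\lambda\,\E\sum_i\big(|X_i+\chi_i-X'_i-\chi'_i|-|X_i-X'_i|\big).
\]
This sum is never positive. It vanishes if the two groups make the same decision, and it is $-1$ if exactly one group blocks the job. If they choose $i\ne j$, it could be positive only if $X_i\ge X'_i\ge X'_j\ge X_j\ge X_i$. These numbers would then all be equal, contrary to the common tie-breaking order.

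Thus $\E D_t\le e^{-\kappa_0(t-s)}\E D_s$. Domination by the infinite-server queue and \eqref{eq:kappa} give $\E D_s\le2d\lambda\int\Gb W\le2d\lambda/\kappa_0$. Letting $s\to-\infty$ shows that the two entire solutions coincide. \qed

\section{Concluding Remarks}\label{sec:end}

For each $d\ge2$ and each service distribution satisfying Assumptions~\ref{as:1} and~\ref{as:2}, the conjecture of \cite{VMM} can fail only for loads in a bounded interval that does not depend on the capacity. Outside that interval, the exponential fixed point gives the limiting stationary blocking probability. In particular, this holds for all sufficiently large $C$ when the utilization $\lambda/C>0$ is held fixed.

The threshold $\Lambda(G,d)$ is not explicit, because Lemma~\ref{lem:ld} is proved by compactness, and we do not claim that it can be chosen independently of $G$ or $d$. For distributions outside Theorem~\ref{thm:all}, we make no claim about loads below the threshold. It would be useful to estimate $\Lambda$ for specific distributions, and to extend the result to servers of unequal capacities.

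\end{document}
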